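# Sharp Iteration Exponents for Simon's Decomposition Algorithm on Weighted Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how sample weights affect the decomposition algorithms of Hush, Kelly, Scovel and Steinwart (2006). Let $n$ be the number of samples, $S$ a bound on the weights, $L$ a bound on the diagonal of the dual Gram matrix, and $\varepsilon$ the dual accuracy. Their iteration bound is $O(n\log(1/\varepsilon)+LS^2n^2/\varepsilon)$. For Simon's algorithm we show that the second term can be multiplied by $\min\{1,(L/(n\varepsilon))^{1/4}\}$. We also show that the resulting term is optimal up to a constant whenever $1/\varepsilon$, $L/\varepsilon$ and $nS$ exceed an absolute constant. For fixed $L$ and $\varepsilon$ in this range, the worst-case number of iterations is $\Theta(n^{3/2})$ with two distinct weights and $\Theta(n^{7/4})$ with three or more. The earlier bounds were $\Omega(n)$ and $O(n^2)$ in both cases. For density level detection with a smaller class of size $n_1\ge4$, the worst case is $\Theta(n+(n/n_1)^{3/2})$. The lower bounds use the linear kernel and break ties by index. They extend to the Composite–I algorithm, with a fourth weight for the exponent $7/4$. In contrast, Composite–II needs only $O(n\log(1/\varepsilon)+L/\varepsilon)$ iterations for every choice of weights.

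**Keywords:** quadratic programming, decomposition algorithms, lower bounds, sample weights, support vector machines

## 1. Introduction

A support vector machine (SVM) is commonly trained by a decomposition algorithm that optimizes two dual variables at a time. Hush, Kelly, Scovel and Steinwart (2006), cited below as HKSS, gave run time guarantees for three such algorithms: the max–lp2 algorithm of Simon (2004) and two extensions of it, Composite–I and Composite–II. Each costs $O(n)$ per iteration once the kernel matrix is available. With equal sample weights and fixed regularization and accuracy, HKSS proved that $O(n)$ iterations suffice and that $\Omega(n)$ can be necessary.

Their formulation also admits unequal weights, which arise in density level detection and in imbalanced classification. Here the analysis leaves a gap of a factor $n$. The upper bound grows with the square of the largest weight and can reach $n^2$, while the lower bound remains linear. Moreover, all three algorithms receive the same bound, although their measured iteration counts differ widely.

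This line of analysis began with Chang et al. (2000) and with the rate certifying pairs of Hush and Scovel (2003). List and Simon (2007) improved and generalized the bounds, and the theorem of HKSS refines the conference version of that work. Steinwart et al. (2011) obtained corresponding rates for SVMs without offset. Other work treats different selection rules. This includes steepest descent rules (List and Simon, 2009), rules of Gauss–Southwell type (Tseng and Yun, 2009; Beck, 2014; Ramesh et al., 2023), and cyclic or almost cyclic rules (Gladin and Ibodova, 2026; Lee and Yun, 2026). Zhang et al. (2010) proved lower bounds for cutting plane solvers. We know of no earlier result that narrows the gap above for the algorithms of HKSS.

We close this gap for Simon's algorithm, and neither earlier bound turns out to be tight. The existing upper bound allows every iteration to make the least progress guaranteed for a single step. We show that this cannot happen, by bounding the progress of a whole sequence of iterations through a spanning forest of the pairs it uses. We then construct matching examples, in which light samples repeatedly force heavy samples to zigzag along a narrow valley of the criterion. The same examples slow down Composite–I, the algorithm for which HKSS give pseudocode. They separate it by a polynomial factor from Composite–II.

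Section 2 defines the algorithms and states the main theorems. Section 3 specializes them to fixed regularization and accuracy. Section 4 summarizes the results and their limits, and Section 5 contains the proofs.

## 2. Definitions, Algorithms, and Main Theorems

An *instance* consists of labels $y_i\in\{-1,1\}$, weights $u_i>0$ with $\sum_iu_i=1$, and vectors $z_i$ in a Hilbert space, for $i=1,\dots,n$. For an SVM with feature map $\phi$ and regularization parameter $\lambda$ these vectors are $z_i=\phi(x_i)/\sqrt{2\lambda}$. Any finite family of vectors can be realized with the linear kernel.

Put $l_i=0$ if $y_i=1$ and $l_i=u_i$ otherwise. The canonical dual problem of HKSS is to maximize

$$R(\alpha)=y\cdot(\alpha-l)-\tfrac12\|w(\alpha)\|^2,\qquad w(\alpha)=\sum_i(\alpha_i-l_i)z_i,$$

subject to $0\le\alpha_i\le u_i$ and $\sum_i\alpha_i=\sum_il_i$. The gradient has components $g_i=y_i-z_i\cdot w$, and the optimal value satisfies $0=R(l)\le R^*\le1$. Throughout, $L$ and $S$ are positive numbers with

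$$L\ge\max_i\|z_i\|^2,\qquad S\ge\max_iu_i .$$

We call sample $i$ *empty* if $\alpha_i=0$ and *full* if $\alpha_i=u_i$.

### 2.1 Decomposition Algorithms

An ordered pair $(j,k)$ has a *receiver* $j$ and a *donor* $k$. Its *room*, *slope* and *value* are

$$\mu_{jk}=\min(u_j-\alpha_j,\alpha_k),\qquad \gamma_{jk}=g_j-g_k,\qquad \sigma_{jk}=\mu_{jk}\gamma_{jk}.$$

Let $\sigma(\alpha)=\max(0,\max_{j\ne k}\sigma_{jk})$. A *step* on a pair of positive value moves from $\alpha_k$ to $\alpha_j$ the amount in $[0,\mu_{jk}]$ that maximizes $R$. The increase in $R$ is the *gain* of the step. The three algorithms differ in how they select the pair.

- **Max–lp2** (Simon's algorithm) selects a pair of largest value.
- **Composite–I** compares a max–lp2 pair with a *max–violating pair*, that is, a pair of largest slope among those with positive room. It selects the one with the larger gain.
- **Composite–II** selects the pair of largest gain among those visited by Simon's scan. We use only the following property of that scan. For each positive number $\mu$ among the $u_i-\alpha_i$ and $\alpha_i$, it visits a pair of largest slope among those with room at least $\mu$, provided that this slope is positive.

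All runs start at $\alpha^0=l$ and use exact arithmetic. We write $m(\varepsilon)$ for the first $m$ with $R^*-R(\alpha^m)\le\varepsilon$. The upper bounds hold however ties are broken. In the lower bounds ties are *broken by index*: the lexicographically first max–lp2 pair and the lexicographically first max–violating pair are used.

For all three algorithms, Theorems 5 and 6 and Corollary 7 of HKSS give

$$m(\varepsilon)\le\Big\lceil 2n\ln\frac1\varepsilon+\frac{8LS^2n^2}{\varepsilon}\Big\rceil,\qquad 0<\varepsilon<1. \tag{1}$$

### 2.2 Iteration Bounds

For max–lp2 the correct order of the second term in (1) is

$$\Phi:=\frac{LS^2n^2}{\varepsilon}\,\min\Big\{1,\Big(\frac{L}{n\varepsilon}\Big)^{1/4}\Big\}.$$

The upper bound follows from a finer estimate in terms of an effective number $\nu$ of heavy samples.

**Theorem 1** *Let $0<\varepsilon<1$ and $\nu=\sum_i\min\{1,4Lnu_i^2/\varepsilon\}$. The max–lp2 algorithm reaches a point with $\sigma(\alpha)\le\varepsilon/n$, and hence with $R^*-R(\alpha)\le\varepsilon$, within*

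$$4n\Big\lceil\log_2\frac2\varepsilon\Big\rceil+\frac{128\,LS^2n^{3/2}\sqrt\nu}{\varepsilon}\;\le\;4n\Big\lceil\log_2\frac2\varepsilon\Big\rceil+182\,\Phi$$

*iterations.*

The condition $\sigma(\alpha)\le\varepsilon/n$ triggers Stopping Rules 1 and 2 of HKSS. The theorem therefore also bounds the time needed to certify the accuracy.

**Theorem 2** *There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\varepsilon\le1/C_0$, $L\ge C_0\varepsilon$ and $C_0/n\le S\le1$. Then there is an instance with at most $n$ samples, bounds $L$ and $S$, and at most three distinct weights on which max–lp2, with ties broken by index, satisfies*

$$m(\varepsilon)\ge c_0(n+\Phi).$$

*The same holds for Composite–I with at most four distinct weights.*

In this range Theorems 1 and 2 match in all four parameters, apart from the logarithm in the linear term.

Two distinct weights give a different answer. The *DLD–SVM* for density level detection at level $\rho>0$ has $n_1$ positive samples of weight $1/((1+\rho)n_1)$ and $n_{-1}$ negative samples of weight $\rho/((1+\rho)n_{-1})$.

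**Theorem 3** *For every $L>0$ there is $c_L>0$ with the following property. Let $4\le n_1\le n_{-1}$, $n=n_1+n_{-1}$ and $0<\varepsilon\le1/4$. Then there is a DLD–SVM instance with these class sizes, some $\rho\in[1,2]$, and vectors $z_i\in\mathbb R^3$ with $\|z_i\|^2\le L$, on which max–lp2 and Composite–I, with ties broken by index, both satisfy*

$$m(\varepsilon)\ge c_L\big(n+(n/n_1)^{3/2}\big).$$

One might expect the max–violating pair to rescue Composite–I. In both examples that pair has a large slope but almost no room. It loses every comparison of gains, so it is never updated and continues to hide the useful pairs. Composite–II avoids this because it examines every scale of room.

**Theorem 4** *For every instance and every $0<\varepsilon<1$, Composite–II satisfies*

$$m(\varepsilon)\le4n\ln\frac1\varepsilon+\frac{8L}{\varepsilon}+2.$$

## 3. Operational Analysis

Following HKSS, we now hold the regularization, the kernel bound and the accuracy fixed while $n$ grows. Thus $L$ and $\varepsilon$ are constants, on which the implied constants may depend. For the lower bounds we assume $\varepsilon\le\min(1/4,1/C_0)$, $L\ge C_0\varepsilon$, and ties broken by index.

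**Example 1** *Consider arbitrary weights.* With $S=1$, Theorems 1 and 2 show that the worst case for max–lp2 is $\Theta(n^{7/4})$ iterations. Three distinct weights already attain it. Since each iteration updates the whole gradient, the main loop takes $\Theta(n^{11/4})$ time in the worst case, whereas (1) gives $O(n^3)$. By Theorem 4, Composite–II reaches the same accuracy in $O(n^2)$ time.

**Example 2** *Consider at most two distinct weights.* Let $S$ be the larger one. At most $1/S$ samples have weight $S$, and the others have weight at most $1/n$. Hence

$$\nu\le\frac1S+\frac{4L}{\varepsilon}\le\frac{1+4L/\varepsilon}{S},$$

and Theorem 1 gives $O(n+(nS)^{3/2})$ iterations.

A DLD–SVM with $4\le n_1\le n_{-1}$ has $S\le1/n_1$ for every $\rho$. By Theorem 3, the worst case for max–lp2 over such instances is therefore

$$\Theta\big(n+(n/n_1)^{3/2}\big).$$

This is linear exactly when $n_1=\Omega(n^{1/3})$. HKSS derive a linear bound under the assumption $n_1=\Omega(n)$, and (1) yields one only for $n_1=\Omega(n^{1/2})$.

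The table collects the worst-case iteration counts. Its first row is due to HKSS.

| Weights | Bound (1) | Max–lp2 | Composite–I | Composite–II |
|---|---|---|---|---|
| equal | $O(n)$ | $\Theta(n)$ | $\Theta(n)$ | $\Theta(n)$ |
| at most two values | $O(n^2)$ | $\Theta(n^{3/2})$ | $\Omega(n^{3/2})$ | $\Theta(n)$ |
| arbitrary | $O(n^2)$ | $\Theta(n^{7/4})$ | $\Omega(n^{7/4})$ | $\Theta(n)$ |

## 4. Summary

For Simon's algorithm, the weight-dependent term in the bound of HKSS can be improved by the factor $\min\{1,(L/(n\varepsilon))^{1/4}\}$. In the range of Theorem 2 it can be improved no further. Under the assumptions of Section 3, the worst-case exponent of $n$ is $1$, $3/2$ or $7/4$ according as one, two, or at least three distinct weights are allowed. Of the three algorithms, only Composite–II keeps a linear iteration bound for all weights.

Several questions remain. For Composite–I with arbitrary weights we locate the exponent only between $7/4$ and $2$. We do not decide whether the logarithm in Theorem 1 is needed. The examples use the linear kernel and a specific tie rule, and their constants are large. They make no prediction about Gaussian kernels or typical data.

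## 5. Proofs

Consider a pair with room $\mu>0$ and slope $\gamma>0$. Moving an amount $t$ gains $t\gamma-qt^2/2$, where $q=\|z_j-z_k\|^2\le4L$. The step uses the whole room if $\gamma\ge q\mu$, and otherwise it gains $\gamma^2/(2q)$. In both cases $g_j\ge g_k$ after the step, and the gain $\delta$ satisfies

$$\delta\ge\mu\gamma-2L\mu^2,\qquad \delta\ge\min\Big\{\frac{\mu\gamma}{2},\frac{\gamma^2}{8L}\Big\}. \tag{2}$$

The first lemma is the standard conformal decomposition. It appears in the proof of Theorem 6 of HKSS, and decompositions of this kind also underlie the analysis of Tseng and Yun (2009).

**Lemma 5** *Let $\alpha,\alpha'$ be feasible points that differ in at most $p\ge1$ coordinates. Then $\alpha'-\alpha$ is a sum of at most $p-1$ vectors $t(e_j-e_k)$ with $0<t\le\mu_{jk}(\alpha)$, and the amounts $t$ sum to at most $1/2$. In particular, $g(\alpha)\cdot(\alpha'-\alpha)\le(p-1)\sigma(\alpha)$.*

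**Proof** Choose a positive entry $j$ and a negative entry $k$ of $\alpha'-\alpha$. Let $t$ be the smaller of their absolute values, subtract $t(e_j-e_k)$, and repeat. Each subtraction removes a nonzero entry, and the last removes two. Entries only move toward zero, so $t\le\mu_{jk}(\alpha)$. The amounts sum to $\|\alpha'-\alpha\|_1/2\le1/2$. ■

By concavity it follows that

$$R^*-R(\alpha)\le(n-1)\sigma(\alpha). \tag{3}$$

HKSS regard the difference between $n-1$ and $n$ as negligible, and for their bound it is. For us it is essential, because we apply Lemma 5 to many small sets at once.

**Lemma 6** *Suppose that consecutive steps lead from $\alpha$ to $\alpha'$. Form a multigraph on the samples with one edge for each step, and let $\mathcal F$ be a spanning forest of it. Then*

$$R(\alpha')-R(\alpha)\le|\mathcal F|\,\sigma(\alpha).$$

**Proof** The entries of $\alpha'-\alpha$ sum to zero on each connected component $K$. Changing $\alpha$ to $\alpha'$ on $K$ alone therefore gives a feasible point. By Lemma 5, $K$ contributes at most $(|K|-1)\sigma(\alpha)$ to $g(\alpha)\cdot(\alpha'-\alpha)$. Sum over the components and use concavity. ■

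Both lower bounds use the familiar zigzag of coordinate methods in a narrow valley, in the following form. For a set $X$ of samples write $M_X=\sum_{i\in X}\alpha_i$.

**Lemma 7** *Let $A,B,C$ be disjoint sets of samples. Suppose that the samples in each set have a common gradient, and that*

$$g_A-g_C=F-\kappa(M_A-M_B),\qquad g_B-g_C=F+\kappa(M_A-M_B),$$

*where $\kappa>0$ is constant and $F=F(\alpha)$ satisfies $|F|\le\bar F$. Then*

$$\max(g_A,g_B)-g_C\ge F,\qquad M_A(g_C-g_A)+M_B(g_C-g_B)\ge-F(M_A+M_B). \tag{4}$$

*If $\kappa|M_A-M_B|\le\bar F$ holds before a step inside $A\cup B\cup C$, then it holds afterwards, and the step changes $M_C$ by at most $2\bar F/\kappa$.*

**Proof** Substitution gives (4). For the rest, by symmetry consider a step that increases $M_A-M_B$. Its pair has type $(A,C)$, $(C,B)$ or $(A,B)$. After the step the receiver's gradient is at least the donor's. Hence $\kappa(M_A-M_B)$ is then at most $F$, $-F$ or $0$, respectively, which preserves the bound. A step that changes $M_C$ changes $M_A-M_B$ by the same absolute amount, and this is at most $2\bar F/\kappa$. ■

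### Proof of Theorem 1

Let $\sigma_m$, $\mu_m$ and $\delta_m$ be the value, room and gain at iteration $m$, and put $\bar\sigma_m=\min_{m'\le m}\sigma_{m'}$. We bound the length of any finite initial run in which every $\sigma_m$ exceeds $\varepsilon/n$.

For $a=2^i\varepsilon/n$, $i=0,1,\dots$, let *phase $a$* consist of the iterations with $a<\bar\sigma_m\le2a$. By (3), the total gain of this phase is at most $\min(1,2an)$. Call one of its iterations *fast* if $\delta_m\ge a/2$, and *slow* otherwise.

Phase $a$ has at most $\min(4n,2/a)$ fast iterations. There are $\lceil\log_2(1/\varepsilon)\rceil$ phases with $a<1/n$, and the remaining phases together have at most $4n$ fast iterations. This accounts for the first term of the theorem.

A slow iteration has $\sigma_m>a$ and slope greater than $a/S$. The two inequalities in (2) therefore give

$$4L\mu_m^2>a,\qquad \delta_m\ge\frac{a^2}{8LS^2}. \tag{5}$$

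It remains to bound the total gain of the slow iterations in phase $a$. Put $W=\lceil\sqrt{n/\nu}\,\rceil$. Since $\nu\le n$, we have $W\le2\sqrt{n/\nu}$. Divide $(a,2a]$ into $W$ intervals of equal length, and divide the phase into *windows* according to the interval that contains $\bar\sigma_m$.

Each nonempty window consists of consecutive iterations. Its first iteration sets a new minimum, so the value $\sigma^\circ$ of that iteration satisfies

$$\sigma^\circ\le2a,\qquad \sigma^\circ\le\sigma_m+a/W\quad\text{for all $m$ in the window}.$$

Apply Lemma 6 to the window, and subtract the gains of the fast iterations that belong to $\mathcal F$. This gives

$$\sum_{m\text{ slow}}\delta_m\;\le\sum_{m\in\mathcal F,\ \text{slow}}\sigma^\circ\;+\sum_{m\in\mathcal F,\ \text{fast}}(\sigma^\circ-\delta_m). \tag{6}$$

Write $\omega_m=\min\{1,4L\mu_m^2/a\}$. By (5), a term of the first sum on the right is at most $2a=2a\omega_m$. By (2), a term of the second is at most

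$$\min\{2a,\;a/W+2L\mu_m^2\}\le a/W+2a\omega_m .$$

Root each tree of $\mathcal F$ and assign each edge to its endpoint farther from the root. Distinct edges receive distinct samples, and the room of a pair is at most the weight of either member. Since $a\ge\varepsilon/n$, it follows that $\sum_{m\in\mathcal F}\omega_m\le\nu$.

Now sum (6) over the windows. The phase has at most $4n$ fast iterations, so its slow iterations gain at most

$$\frac{4an}{W}+2a\nu W\le8a\sqrt{n\nu}$$

in total. By (5) there are at most $64LS^2\sqrt{n\nu}/a$ of them. Summing over $a=2^i\varepsilon/n$ gives the second term of the theorem.

Finally, $\min(1,x^2)\le x$ for $x\ge0$ and $\sum_iu_i=1$ imply $\nu\le\min\{n,2\sqrt{Ln/\varepsilon}\}$. The second term is therefore at most $128\sqrt2\,\Phi\le182\,\Phi$. ■

### Proof of Theorem 2

The instance has three layers. Light *drivers* switch once each, in a fixed order, and produce a slowly oscillating signal. This signal sweeps back and forth through a chain of *relays* of intermediate weight, which produces a faster oscillation. Each fast oscillation forces three heavy samples to traverse a valley.

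**Step 1: an auxiliary quadratic.** Let $J\ge2$ be even, let $N$ be a positive multiple of $8000$, and let $\Lambda\ge250$. Put $G=64NJ$ and $P=JG$. These parameters are chosen in Step 6.

The variables $x$ consist of drivers $d\in[0,1]^P$, relays $b\in[0,1]^N$, and $t_1,t_2\ge0$ with $t_3:=1-t_1-t_2\ge0$. Driver $i$ belongs to *block* $\lceil i/G\rceil$. Set $b_0=1$, $b_{N+1}=0$ and $c_i=8-4\lceil i/G\rceil/J$, and define

$$p_1=\frac1G\sum_{i=1}^P(-1)^{\lceil i/G\rceil+1}d_i,\qquad E_1=p_1-\frac14-\frac1{2N}\sum_{i=1}^Nb_i,$$

$$p_2=\frac1{8000}\sum_{i=1}^N(-1)^{\lceil i/8000\rceil+1}b_i,\qquad E_2=p_2-\frac14-\frac{t_1+t_2}2 .$$

Define $f$ by

$$-2f=\frac{(16P-\sum_ic_id_i)^2}{16P}+80NE_1^2+\frac14\sum_{i=0}^N(b_i-b_{i+1})^2+1000E_2^2+\Lambda(t_1-t_2)^2 .$$

Using one coordinate for each square, write $f=-\frac12\|V(x)\|^2$ with $V(x)=v_0+\sum_ix_iv_i$. Direct computation gives

$$16P\le\|v_0\|^2\le17P,\qquad 
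\|v_i\|^2\le\begin{cases}6/P&\text{for a driver},\\ 1&\text{for a relay},\\ 2\Lambda&\text{for }t_1,t_2.\end{cases} \tag{7}$$

The partial derivatives are

$$\frac{\partial f}{\partial d_i}=c_i\Big(1-\frac{\sum_kc_kd_k}{16P}\Big)\pm\frac{80N}{G}E_1,$$

$$\frac{\partial f}{\partial b_i}=40E_1+\frac{b_{i-1}-2b_i+b_{i+1}}4\pm\frac{E_2}8,$$

$$\frac{\partial f}{\partial t_1}=500E_2-\Lambda(t_1-t_2),\qquad \frac{\partial f}{\partial t_2}=500E_2+\Lambda(t_1-t_2).$$

The sign in the first line depends only on the block of $i$.

Call $x$ *regular* if each of $d$ and $b$ consists of ones followed by zeros, $d$ contains a zero, and $\Lambda|t_1-t_2|\le375$. The point $x=0$ is regular. At a regular point $p_1,p_2\in[0,1]$, so $|E_1|,|E_2|\le3/4$. Moreover, for $i=1,2$, we have $E_i\ge1/4$ when $p_i=1$ and $E_i\le-1/4$ when $p_i=0$.

The *score* $r_i$ of a driver or relay is $\partial_if$ if $x_i=0$, and $-\partial_if$ if $x_i=1$. Regular points have the following properties.

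(a) Every driver derivative lies in $(1,9)$. These derivatives are equal within a block and strictly decrease from one block to the next. Indeed, the factor multiplying $c_i$ lies in $[1/2,1]$, consecutive blocks differ by $4/J$ in $c_i$, and the last term is smaller than $1/J$ in absolute value.

(b) Every relay derivative has absolute value less than $31$. If the largest relay score exceeds $1$, then exactly one relay attains it, and this relay is the first zero or the last one. Indeed, the middle term adds $1/4$ to the scores of those two relays and vanishes for all others, while $|E_2/8|\le3/32$. When both of those relays exist, their scores sum to less than $1$.

(c) The derivatives in $t_1$ and $t_2$ have absolute value at most $750$.

(d) We have $v_0\cdot V(x)=16P-\sum_ic_id_i-20NE_1+\frac14(1-b_1)-250E_2\in(0,17P]$.

**Step 2: the instance.** Let $H$ be an integer with $2000P/N\le H\le P$. Put

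$$\eta=\frac{4\varepsilon}P,\qquad s=\frac{1-\vartheta}{8P+4H}.$$

Here $\vartheta=0$ until Step 7, and all estimates allow $0\le\vartheta\le1/13$. Thus $1/13\le Ps\le1/8$. Taking $C_0\ge10^5$ ensures $1500\eta<s$.

Let $u_i=s$ for a driver and $u_i=Ps/N=64J^2s$ for a relay. The samples are listed below in index order. In groups 1 and 3, the drivers and relays appear in their natural order.

1. For each driver or relay $i$, a positive sample $i^-$ of weight $u_i$ with vector $-\sqrt\eta\,v_i/(2u_i)$. Then a positive sample $C$ of weight $Hs$ with vector $0$.
2. $P$ positive samples of weight $s$ with vector $-\sqrt\eta\,v_0/(2Ps)$.
3. For each driver or relay $i$, a positive sample $i^+$ of weight $u_i$ with vector $\sqrt\eta\,v_i/(2u_i)$. Then positive samples $A$ and $B$ of weight $Hs$ with vectors $\sqrt\eta\,v_{t_1}/(Hs)$ and $\sqrt\eta\,v_{t_2}/(Hs)$.
4. For each sample of group 1 in turn, of weight $u$ say, $u/s$ negative samples of weight $s$ with the same vector as that sample.
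5. $P$ negative samples of weight $s$ with vector $-3\sqrt\eta\,v_0/(2Ps)$.

There are at most $8P$ samples and three distinct weights. The total weight is $(8P+4H)s$.

**Step 3: the initial iterations.** At the start, the positive samples are empty and the negative samples are full. While $w=0$ we have $g=y$ and the largest value is $2s$. The tie rule pairs the first nonfull sample of group 1 with the first nonempty sample of group 4. These have equal vectors, so the step moves $s$ and leaves $w=0$. This continues until group 1 is full and group 4 is empty.

We claim that the next $P$ steps fill group 2 from group 5. Suppose that $\theta P$ of these steps have been made, where $0\le\theta<1$. Then $w=\theta\sqrt\eta\,v_0$. By (7) and by (a)–(c) at $x=0$:

- group 2 has gradient at least $1+8\theta\eta/s$;
- all other positive samples have gradient at most $1+5\theta\eta/s$;
- all negative samples have gradient within $26\eta/s$ of $-1$;
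- all positive samples satisfy $u_i|g_i-1|\le750\eta$.

Hence a pair with a positive donor has value at most $1500\eta<s$. Among pairs with a negative donor, those that join an empty sample of group 2 to a full sample of group 5 have the largest value, and this value exceeds $s$. At $\theta=0$ the tie with group 3 is resolved in favor of group 2. The slope remains positive along the step, so the step moves $s$. This proves the claim.

**Step 4: the main iterations.** Associate with $x$ the point at which group 2 is full, groups 4 and 5 are empty, and

$$\alpha_{i^+}=u_ix_i,\qquad \alpha_{i^-}=u_i(1-x_i),\qquad(\alpha_A,\alpha_B,\alpha_C)=Hs\,(t_1,t_2,t_3).$$

At this point $w=\sqrt\eta\,V(x)$ and $R=\text{const}+\eta f(x)$. Step 3 ends at $x=0$.

Let $x$ be regular, and let $r\in(1,31)$ be the largest score. One of the samples $i^\pm$ is empty and has gradient $1+\eta r_i/(2u_i)$. The other is full and has gradient $1-\eta r_i/(2u_i)$. Together they form a pair of value $\eta r_i$.

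Consider any pair with positive room $\mu$ that is not contained in $\{A,B,C\}$, and write its value as

$$\sigma_{jk}=\mu(g_j-1)+\mu(1-g_k).$$

We bound the contribution of each member.

- A sample $i^\pm$ contributes at most $\eta r/2$, with equality only if $r_i=r$ and $\mu=u_i$.
- A sample of group 2, 4 or 5 contributes at most $0$. By (a), (b) and (d), group 2 has gradient at least $1$ and the negative samples have gradient below $1$.
- One of $A,B,C$ contributes at most $750\eta\mu/(Hs)<\eta/2$, by (c) and because $\mu\le Ps/N$.

The largest value of such a pair is therefore $\eta r$. It is attained only when both members belong to variables of score $r$ and of equal weight.

If these variables are relays, they coincide by (b). If they are drivers, then by (a) they are zeros of the first unfinished block, and the tie rule takes the first zero for both members. In either case $\|v_i\|^2\le1<r$, so the step switches $x_i$ completely.

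Every iteration from a regular point is thus of one of three kinds:

- a *driver step*, which switches the first zero of $d$ and has $\sigma<9\eta$;
- a *relay step*, which switches the first zero or the last one of $b$ and has $\sigma<31\eta$;
- a step inside $\{A,B,C\}$.

Lemma 7 applies to the third kind, with $F=500\eta E_2/(Hs)$, $\bar F=375\eta/(Hs)$ and $\kappa=\eta\Lambda/(Hs)^2$. Such a step preserves regularity and changes $t_3$ by at most $750/\Lambda$.

Regularity therefore persists until the last driver is switched. Up to then every iteration, including those of Step 3, has $\sigma>\eta$. By (2) it gains at least

$$\delta_0:=\min\{\eta/2,\ \eta^2/(8L)\}.$$

Since $R$ is bounded, all drivers are eventually switched.

**Step 5: counting iterations.** Consider the main iterations up to the first driver step in block $J/2+1$. Throughout this period at least $P/2$ drivers are zero. Setting them all to one would raise the first term of $f$ by at least $P$ and lower the second by at most $23N\le P/2$. Hence $R^*-R\ge\eta P/2>\varepsilon$ throughout.

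Just before the first driver step of each block we have $\sigma<9\eta$, and at these moments $p_1$ is alternately $0$ and $1$. If $p_1=1$, any zero relay would have score at least $10-3/32$, so all relays are ones. If $p_1=0$, then in the same way all relays are zeros. The number of ones in $b$ therefore makes $J/2$ passages between $0$ and $N$, changing by one at each relay step.

Each passage contains moments, in increasing or decreasing order, at which this number equals $0,8000,\dots,N$ and the next step is a driver or relay step. At these moments $\sigma<31\eta$, and $p_2$ alternates between $0$ and $1$.

A pair inside $\{A,B,C\}$ has room equal to the mass of its donor, because $t_1+t_2+t_3=1$. So (4) gives the following at these moments.

- If $p_2=1$, then $125\,t_3<31$, so $t_3<1/4$.
- If $p_2=0$, then $125(t_1+t_2)<62$, so $t_3>1/2$.

At least $\Lambda/3000$ steps separate consecutive moments. Counting Step 3 as well, we obtain

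$$m(\varepsilon)\ge P+\frac J2\cdot\frac N{8000}\cdot\frac\Lambda{3000}. \tag{8}$$

**Step 6: choice of parameters.** Put $T=L/\varepsilon$ and $N^*=\min(n,\sqrt{nT})$. Then $\Phi=TS^2n^{3/2}\sqrt{N^*}$ and $N^*\ge C_0$.

Let $N$ be the largest multiple of $8000$ not exceeding $N^*/10^4$. For large $C_0$ we have $N\ge N^*/(2\cdot10^4)$. Let $J$ be the largest even integer with $P=64NJ^2\le n/8$. Then $J\ge2$ and $P\ge n/32$.

Suppose first that $SN\ge4000$. Take

$$H=\lfloor PS\rfloor,\qquad \Lambda=TP(Hs)^2/8 .$$

Then $2000P/N\le H\le P$ and $S/26\le Hs\le S$, so all weights are at most $S$. Also $\Lambda\ge TnS^2/(2\cdot10^5)$, which exceeds $250$ because $TnS^2\ge(SN^*)^2$.

By (7), the squared norms of the sample vectors are at most

- $153\,\varepsilon/(Ps)^2\le L$ for the drivers and for groups 2 and 5;
- $\varepsilon N^2/(P(Ps)^2)\le5408\,\varepsilon N^2/n\le L$ for the relays;
- $2\eta\Lambda/(Hs)^2=L$ for $A$ and $B$.

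The instance is therefore admissible. Since $JN=\sqrt{NP}/8=\Omega(\sqrt{nN^*})$, inequality (8) gives $m(\varepsilon)=\Omega(n+\Phi)$ with an absolute constant.

Suppose instead that $SN<4000$, so that $SN^*<8\cdot10^7$. For large $C_0$ the assumption $Sn\ge C_0$ forces $N^*=\sqrt{nT}$. Hence $\Phi\le(SN^*)^2n=O(n)$, and a linear bound suffices. Take $2\lfloor n/2\rfloor$ samples of equal weight, half with each label, and all $z_i=0$. Then $R^*=1$ and any step gains at most $2/(n-1)$. Both algorithms need $\Omega(n)$ iterations.

**Step 7: Composite–I.** In the construction above take $0<\vartheta<\min(1/13,\delta_0/3)$. Append a last, negative sample with weight $\vartheta$ and vector $0$. Its gradient is always $-1$. Any pair that contains it has value and gain at most $3\vartheta<\delta_0$, so the max–lp2 pairs are as before.

During the initial iterations with $w=0$, the first max–violating pair is also the first max–lp2 pair. From then until the last driver step, the new sample has strictly the smallest gradient among the nonempty samples. Every max–violating pair contains it and so gains less than the max–lp2 pair. Composite–I therefore follows the same run, and (8) holds for it too. ■

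### Proof of Theorem 3

Put $r=n_{-1}/n_1$. Suppose first that $r$ is bounded by a constant depending on $L$. Take $\rho=1$ and all $z_i=0$. Then $R^*=1$ and any step gains at most $1/n_{-1}$, which proves the claim. We may therefore assume that $r$ is large in terms of $L$.

**The instance.** Put $k_0=\lceil r\rceil-1$. Choose $0<\vartheta<\min\{r-k_0,\,1/(6n_{-1})\}$ and set $\rho=r/(k_0+\vartheta)\in[1,2]$. The negative weight $s$ and the positive weight $u$ satisfy

$$\frac1{2n_{-1}}\le s\le\frac2{3n_{-1}},\qquad u=(k_0+\vartheta)s,\qquad \frac1{3n_1}\le u\le\frac18 .$$

Define

$$h=\frac{\sqrt{\min(L,1)}}{10},\qquad \zeta=\sqrt{3000\,n_1s},\qquad J=\Big\lfloor\frac h{500\zeta}\Big\rfloor,\qquad G=\Big\lfloor\frac1{80Js}\Big\rfloor .$$

Since $\zeta^2=\Theta(1/r)$, for large $r$ we have $J\ge8$. Since $s\le\zeta$ we have $80Js\le1$, and hence $1/160\le JGs\le1/80$.

The positive samples, in index order, are a single sample $D$ followed by sets $C,A,B$ of sizes as equal as possible. Each set has at least $n_1/6$ members. The vectors are

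$$z_D=(-h/2,0,0),\qquad z_C=0,\qquad z_A=(0,h,-\zeta),\qquad z_B=(0,-h,-\zeta).$$

The negative samples follow in blocks $0,\dots,J+1$. Block $0$ has $k_0+JG$ members, and each of blocks $1,\dots,J$ has $G$ members. Block $J+1$ contains the rest. It is nonempty because $(k_0+2JG)s\le3/20$.

Let $p_j=\zeta\sin(j\pi/2)$. The samples of block $j$ have vector $-(c_j,0,\chi_j)$, where

$$c_j=h\Big(1+\frac j{J+1}\Big),\qquad \chi_0=\chi_{J+1}=0,\qquad \chi_j=\frac{p_j-p_{j-1}}{Gs}\quad(1\le j\le J).$$

Since $|\chi_j|\le160J\zeta\le h$, all vectors satisfy $\|z_i\|^2\le5h^2\le\min(L,1/20)$. Consequently $|g_i-y_i|\le1/20$ at every feasible point.

Call a pair *mixed* if its receiver is positive and its donor is negative. A mixed pair always has slope in $[1.9,2.1]$, so a step on it uses the whole room. A pair with a negative receiver has value at most $s/10$.

**Block 0.** The tie rule starts with $D$ and the first negative sample. After that step $w=(w_1,0,0)$ with $w_1>0$. So $D$ has the largest gradient, the other positive samples have gradient $1$, and block $0$ has the smallest gradient.

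It follows inductively that each of the first $k_0$ steps moves $s$ from block $0$ to $D$. The remaining room of $D$ is then $\vartheta s$, too small for $D$ to be chosen as receiver. By the tie rule, the next $JG$ steps empty the rest of block $0$ into $C$.

**Blocks $1,\dots,J$.** We show that the following statements hold until the first step that draws on block $J+1$.

(i) Each negative sample is full or empty, and the blocks are emptied in order.

(ii) $\alpha_D=k_0s$, and hence $1/160\le M_A+M_B+M_C\le1/40$.

(iii) $h^2|M_A-M_B|\le2\zeta^2$.

They hold when block $0$ has just been emptied. Assume that they hold at the current point. Then

$$w_1\ge h/160,\qquad w_2=h(M_A-M_B),\qquad w_3=p-\zeta(M_A+M_B),$$

where $p\in[-\zeta,\zeta]$ moves from $p_{j-1}$ to $p_j$ as block $j$ is emptied. Thus $|w_3|\le2\zeta$. Lemma 7 applies with $g_C=1$, $F=\zeta w_3$, $\bar F=2\zeta^2$ and $\kappa=h^2$.

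The gradient of block $j$ is $-1+c_jw_1+\chi_jw_3$. It increases strictly with $j$, because

$$(c_{j+1}-c_j)w_1\ge\frac{h^2}{320J}>640J\zeta^2\ge|(\chi_{j+1}-\chi_j)w_3| .$$

Next, $g_D-1\ge h^2/320>4\zeta^2\ge\max(|g_A-1|,|g_B-1|)$. So $D$ has strictly the largest gradient and is never a donor.

By (ii), each of $A,B,C$ contains a sample with $\alpha_i\le3/(20n_1)$, and hence with $u-\alpha_i\ge1/(6n_1)\ge s$. In particular $\sigma(\alpha)>s$, which excludes $D$ and the negative samples as receivers.

The next step is therefore of one of two kinds. It may lie inside $A\cup B\cup C$, in which case Lemma 7 preserves (iii). Otherwise it is mixed, and it moves $s$ from the first nonempty block to one of $A,B,C$ with the largest gradient. If that set is $A$, then $M_A\le M_B$ beforehand, and (iii) is preserved because $h^2s\le2\zeta^2$. The case of $B$ is symmetric, and the case of $C$ is immediate. This proves (i)–(iii).

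Each step gains at least $s^2$, by (2) with $1/20$ in place of $L$. The run therefore reaches block $J+1$.

**Counting iterations.** Consider the moment just before the first step that draws on block $j+1$. At this moment $p=p_j$ and $\sigma\le3s$. For distinct $X,Y\in\{A,B,C\}$, some pair with donor in $X$ and receiver in $Y$ has room at least $M_X/n_1$. Hence $M_X(g_Y-g_X)\le3n_1s$, and (4) gives the following.

- If $j\equiv1\pmod4$, then $F\ge\zeta^2/2$, so $M_C\le6n_1s/\zeta^2=1/500$.
- If $j\equiv3\pmod4$, then $F\le-\zeta^2$, so $M_A+M_B\le1/500$. By (ii), $M_C>2/500$.

Thus $M_C$ falls by more than $1/500$ on at least $\lfloor(J-1)/4\rfloor\ge J/8$ disjoint time intervals. Mixed steps never decrease $M_C$, and every other step changes it by at most $4\zeta^2/h^2$. The number of iterations, including those for block $0$, is therefore at least

$$JG+\frac{Jh^2}{16000\,\zeta^2}=\Omega\big(n+h^3r^{3/2}\big).$$

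During these iterations at most $3/20$ of mass leaves the negative samples, so $R\le3/10$. A feasible point at which all positive samples are full has $R\ge2/3-1/40$. The criterion gap therefore exceeds $1/4$ throughout, which proves the claim for max–lp2.

For Composite–I, the two candidate pairs coincide during the first $k_0$ steps. Afterwards every max–violating pair has receiver $D$ and gains at most $3\vartheta s<s^2$. So Composite–I follows the same run. ■

### Proof of Theorem 4

The argument is in the style of the Gauss–Southwell analyses of Tseng and Yun (2009) and Ramesh et al. (2023). The additional observation is that Simon's scan already contains the pair that is needed.

Let $\Delta=R^*-R(\alpha)>0$, and apply Lemma 5 with $\alpha'$ optimal. By concavity $\Delta\le\sum t\gamma$, where the sum has fewer than $n$ terms and $\sum t\le1/2$. The terms with $\gamma<\Delta$ contribute at most $\Delta/2$. Hence some pair has slope at least $\Delta$ and value at least $\Delta/(2n)$.

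At the threshold equal to the room of that pair, the scan visits a pair whose room and slope are both at least as large. By (2), Composite–II gains at least

$$\min\Big\{\frac\Delta{4n},\frac{\Delta^2}{8L}\Big\}.$$

Each iteration that does not reach the optimum therefore multiplies $\Delta$ by at most $1-1/(4n)$, or increases $1/\Delta$ by at least $1/(8L)$. Initially $\Delta\le1$, and $\Delta$ never increases. So $\Delta\le\varepsilon$ once there have been $\lceil4n\ln(1/\varepsilon)\rceil$ iterations of the first kind or $\lceil8L/\varepsilon\rceil$ of the second. ■

## References

A. Beck. The 2-coordinate descent method for solving double-sided simplex constrained minimization problems. *Journal of Optimization Theory and Applications*, 162:892–919, 2014.

C.-C. Chang, C.-W. Hsu, and C.-J. Lin. The analysis of decomposition methods for support vector machines. *IEEE Transactions on Neural Networks*, 11(4):1003–1008, 2000.

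E. Gladin and E. Ibodova. Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240, 2026.

D. Hush, P. Kelly, C. Scovel, and I. Steinwart. QP algorithms with guaranteed accuracy and run time for support vector machines. *Journal of Machine Learning Research*, 7:733–769, 2006.

D. Hush and C. Scovel. Polynomial-time decomposition algorithms for support vector machines. *Machine Learning*, 51:51–71, 2003.

J. Lee and S. Yun. Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth. arXiv:2612.43460, 2026.

N. List and H. U. Simon. General polynomial time decomposition algorithms. *Journal of Machine Learning Research*, 8:303–321, 2007. Conference version in COLT 2005.

N. List and H. U. Simon. SVM-optimization and steepest-descent line search. In *Conference on Learning Theory*, 2009.

A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She. Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm. arXiv:2307.01169, 2023.

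H. U. Simon. On the complexity of working set selection. In *Proceedings of the 15th International Conference on Algorithmic Learning Theory*, 2004.

I. Steinwart, D. Hush, and C. Scovel. Training SVMs without offset. *Journal of Machine Learning Research*, 12:141–202, 2011.

P. Tseng and S. Yun. Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization. *Journal of Optimization Theory and Applications*, 140:513–535, 2009.

X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *Advances in Neural Information Processing Systems*, 2010.
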